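\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\emain}{\varepsilon_{\rm main}}
\newcommand{\esel}{\varepsilon_{\rm sel}}

\title{A Short Dual Proof of Geometry-Adaptive Rates\\ for Private Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private synthetic data for $n$ points of $[0,1]^d$, $d\ge2$, has worst-case $1$-Wasserstein error of order $(\eps n)^{-1/d}$. Zare Moayedi, Asadi, Yassaee and Aminian (2026) proved that their Adaptive Pruned-PMM replaces $d$ in the exponent by the unknown packing-growth dimension $k$ of the data, up to a penalty for private depth selection. We give a short, self-contained proof of this theorem, for the same mechanism and with the same dependence on every parameter. The proof builds no transport plan. It fixes a Lipschitz test function and telescopes one inequality between a cell and its two children. The argument also shows that selection is unnecessary: one public noise schedule attains the rates for all $k$ at once, with no penalty. We include a direct proof of the accompanying lower bound.
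\end{abstract}

\section{Introduction}

A differentially private synthetic dataset is published once and can then be analyzed freely \cite{DMNS,DR}. If its empirical measure is close to that of the true data in the Wasserstein distance $W_1$, all Lipschitz averages are preserved together. On $[0,1]^d$ with $d\ge2$, the Private Measure Mechanism (PMM) of He, Vershynin and Zhu \cite{HVZ} has expected error $O((\eps n)^{-1/d})$, and this exponent is optimal for general data \cite{BSV}.

Zare Moayedi, Asadi, Yassaee and Aminian \cite{ZAYA} showed how to do better on data of lower dimension $k$. Their mechanism, Adaptive Pruned-PMM, privately chooses a tree depth and a noise schedule, and then runs a sparse version of PMM. Their main result \cite[Theorem~2]{ZAYA} bounds its error by the rate available when $k$ is known, plus a selection penalty.

The core of their proof, following \cite{HVZ}, transforms the true dataset into the synthetic one. It defines a flux between sibling cells, realizes the fluxes by a hierarchical matching, and adds or removes points according to whether the output is larger or smaller than the input. This takes seven lemmas, a theorem and a corollary. The rates are then computed separately for known and unknown $k$. We replace the transport construction by one lemma and the rate computations by a second.

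\subsection{Our Approach}

Fix a $1$-Lipschitz function $f$. For a cell $\Omega_\theta$, let $u_\theta$ be its true count minus its synthetic count, and put
\[
\Phi_\theta=\sup_{z\in\Omega_\theta}u_\theta f(z).
\]
This potential places the whole discrepancy of the cell at its worst point. Dividing the discrepancy between two children therefore cannot increase the potential, unless the two parts have opposite signs. In that case the cell contains data, and one of the parts is no larger than a single noise variable. Summing over the tree gives the accuracy bound. Centering $f$ on the synthetic data takes care of the difference in sample sizes.

\paragraph{Main results (informal).}
Adaptive Pruned-PMM has expected error $O((\eps n)^{-1/k})$ for $k\ge2$ and $O(\log^2(\eps n)/(\eps n))$ for $k=1$, plus the selection penalty of \cite{ZAYA}. A fixed schedule has the same rates without the penalty. The exponent $1/k$ cannot be improved.

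\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the fixed-depth and adaptive theorems of \cite{ZAYA} in full, with explicit constants. The new step is the potential argument of Lemma~\ref{lem:dual}.
\item We deduce that adaptation needs no exponential mechanism (Corollary~\ref{cor:free}). Giving dimension $k$ a fraction $2^{-k}$ of the budget costs only a factor $(2^k)^{1/k}=2$, and all dimensions can share one tree.
\item We prove the lower bound of \cite{ZAYA} by flipping one block of records at a time, without codes or metric privacy.
\end{enumerate}

\subsection{Related Work}

The pruned and adaptive mechanisms, their parameters, and Theorems~\ref{thm:fixed}--\ref{thm:lower} are due to \cite{ZAYA}, whose numbering of these theorems we keep. We know of no other proof of their adaptive theorem. Two observations from the earlier analyses remain inside Lemma~\ref{lem:dual}. One is that the noise limits opposite errors at siblings, which is the content of the flux bound \cite[Lemma~4.9]{HVZ}. The other is that empty cells cost nothing, on which \cite{ZAYA} rests. The occupancy bound, the privacy accounting and the entropy bound for the exponential mechanism \cite{MT} are already short in \cite{ZAYA}, and we argue in the same way.

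Bounding $W_1$ by a sum over nested partitions is classical; see \cite{WB}. The usual bound charges $|u_\theta|$ times the diameter in every cell. It pays for an inherited error again at each level, even in empty cells, which the potential $\Phi$ avoids.

Other mechanisms adapt to low-dimensional data with some loss in the rate. Donhauser et al.\ \cite{Don} obtain the exponent $1/(k+1)$. Feldman et al.\ \cite{FMST} give instance-optimal density estimators up to polylogarithmic factors. He \cite{He} combines PrivTree, chaining and a linear program to obtain order $(\log(\eps n)/(\eps n))^{1/k}$ for real $k>2$. Ghazi et al.\ \cite{Gha} avoid logarithms for sparse planar data by concentrating the budget near a level determined by a given sparsity parameter. We have not found Corollary~\ref{cor:free} in earlier work.

Our lower-bound proof is an instance of the private Assouad method \cite{ASZ}, which Ding, He and Zhu \cite{DHZ} applied to synthetic data on the cube. We claim no novelty for that method.

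\subsection{Organization}

Sections~\ref{sec:prelim}--\ref{sec:alg} give the definitions and the mechanisms. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:concl} discusses limitations. Complete proofs are in the appendices. The main theorem needs only Appendices~\ref{app:fixed} and~\ref{app:select}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setup.}
Let $\Omega=[0,1]^d$ carry the $\ell_\infty$ metric, and write $[d]=\{1,\dots,d\}$. The input $X\in\Omega^n$ has support $S_X$ and empirical probability measure $\mu_X$. The output $Y\in\Omega^m$ has random size $m\ge1$. Sums over a dataset count multiplicity. For $N\ge2$, the rates of interest are
\[
R_1(N)=\frac{d^2\log_2^2N}{N},\qquad
R_s(N)=\Bigl(\frac d{s-1}\Bigr)^{2/s}N^{-1/s}\quad(2\le s\le d).
\]
In both cases $R_s(N)\ge N^{-1/s}\ge1/N$.

\paragraph{Wasserstein utility.}
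As in \cite{ZAYA}, $W_1(\mu,\nu)$ is the supremum of $\int f\,d\mu-\int f\,d\nu$ over all $1$-Lipschitz $f:\Omega\to\mathbb R$. It is at most $1$.

\paragraph{Differential privacy.}
A mechanism is $\eps$-differentially private ($\eps$-DP) if replacing one record multiplies the probability of any output event by at most $e^\eps$. Replacing $q$ records then multiplies it by at most $e^{q\eps}$. Post-processing preserves privacy, and the budgets of successive stages add \cite{DR}.

\paragraph{Packing-growth dimension.}
A set is $t$-separated if its distinct points are at distance at least $t$. The support $S_X$ has \emph{packing-growth dimension $k\in[d]$ with constant $K$} if, for all $0<\eta\le1$, every $\eta/2$-separated subset of $\{z\in\Omega:\operatorname{dist}(z,S_X)\le\eta\}$ has at most $K\eta^{-k}$ points. Necessarily $K\ge1$. This constant is called $C_{\rm pack}$ in \cite{ZAYA}.

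\paragraph{Discrete Laplace noise.}
The law $\mathrm{LapZ}(\sigma)$ gives $z\in\mathbb Z$ probability proportional to $e^{-|z|/\sigma}$. Its mean absolute value is $1/\sinh(1/\sigma)\le\sigma$.

\section{Background on the Private Measure Mechanism}\label{sec:pmm}

\paragraph{Binary hierarchy.}
Starting from $\Omega_\varnothing=\Omega$, partition each cell $\Omega_\theta$ into halves $\Omega_{\theta0},\Omega_{\theta1}$, taking the coordinates in cyclic order. Let $n_\theta$ be the number of records in $\Omega_\theta$. Let $O_j=O_j(X)$ be the number of cells of depth $|\theta|=j$ with $n_\theta>0$.

Put $\eta_j=2^{-j/d}$. The depth-$j$ cells form a grid with side lengths in $[\eta_j/2,2\eta_j]$. Hence they have diameter at most $2\eta_j$, their centers are $\eta_j/2$-separated, and the center of an occupied cell is within $\eta_j$ of $S_X$. Packing growth and the trivial bound $O_j\le n$ thus give
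\begin{equation}\label{eq:occ}
O_j\le K\min\{n,\eta_j^{-k}\}.
\end{equation}
This is our only use of the packing-growth hypothesis.

\paragraph{Noisy counts and consistency.}
Given a depth $r\ge0$ and scales $\sigma_0,\dots,\sigma_r$, draw independent $\lambda_\theta\sim\mathrm{LapZ}(\sigma_{|\theta|})$ and set $n'_\theta=\max\{0,n_\theta+\lambda_\theta\}$. Working down from the root, PMM turns these into nonnegative integers $m_\theta$ with
\begin{equation}\label{eq:cons}
m_{\theta0}+m_{\theta1}=m_\theta,\qquad
(n'_{\theta0}-m_{\theta0})(n'_{\theta1}-m_{\theta1})\ge0
\qquad(|\theta|<r).
\end{equation}
The second condition says that siblings are corrected in the same direction.

\paragraph{Synthetic data.}
The output $Y$ has $m_\theta$ points in each leaf $\Omega_\theta$, placed by a rule that does not look at $X$. By \eqref{eq:cons}, it has $m_\theta$ points in $\Omega_\theta$ for every $|\theta|\le r$.

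\section{Algorithms}\label{sec:alg}

Both mechanisms in this section are those of \cite{ZAYA}.

\subsection{Fixed-Depth Pruned-PMM}

Start with $m=m_\varnothing=\max\{1,n+\lambda_\varnothing\}$. At each node with $|\theta|<r$ and $m_\theta>0$, divide the mass as follows.
\begin{enumerate}
\item If exactly one child has a positive noisy count, give it all the mass.
\item If neither does, give all the mass to a uniformly random child.
\item If both do, use any fixed constant-time rule that satisfies \eqref{eq:cons} and sees the data only through $m_\theta,n'_{\theta0},n'_{\theta1}$.
\end{enumerate}
Nodes of mass zero are not expanded, and $Y$ is generated as in PMM.

For the analysis, draw the noise at unvisited nodes too and give them mass zero. Then \eqref{eq:cons} holds on the whole tree. Indeed, one factor of the product vanishes in case~1, both are nonpositive in case~2, and both are nonnegative when $m_\theta=0$.

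For a budget $\eps$ with $N=\eps n\ge2$, \emph{candidate $s\in[d]$} consists of the depth
\[
r_1=\lfloor d\log_2N\rfloor,\qquad
r_s=\max\Bigl\{1,\Bigl\lfloor\frac ds\log_2\Bigl(1+N\frac{(s-1)^2}{d^2}\Bigr)\Bigr\rfloor\Bigr\}\quad(s\ge2),
\]
the root scale $\sigma_0=1/\eps$, and the scales
\[
\sigma^{(s)}_{j+1}=\frac{A_s}{\eps\,w_{s,j}}\quad(0\le j<r_s),\qquad
w_{s,j}=\sqrt{\eta_j\min\{n,\eta_j^{-s}\}},\qquad
A_s=2\sum_{j=0}^{r_s-1}w_{s,j}.
\]
By construction, $2\sum_{j=1}^{r_s}1/\sigma^{(s)}_j=\eps$. The \emph{score} of the candidate is
\[
B_s(X)=\frac1N+\frac4n\sum_{j=0}^{r_s-1}\sigma^{(s)}_{j+1}\,O_j(X)\,\eta_j+2\eta_{r_s}.
\]
Here the noise constant $C_{\rm abs}$ of \cite{ZAYA} has its stated value $1$.

\subsection{Adaptive Pruned-PMM}

Let $d\ge2$ and split the total budget as $\esel+\emain$. Form the $d$ candidates for the budget $\emain$, and put
\[
\Delta=\max_{s\in[d]}\ \frac4n\sum_{j=1}^{r_s-1}\sigma^{(s)}_{j+1}\,\eta_j .
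\]
This is positive because $r_1\ge2$. Select $s$ with probability $p_s\propto\exp(-\esel B_s(X)/(2\Delta))$. Then run Pruned-PMM with that candidate and fresh randomness.

\section{Theoretical Guarantees}\label{sec:upper}

In each statement below, privacy holds on all of $\Omega^n$. The error bound holds for every $X$ whose support has packing-growth dimension $k\in[d]$ with constant $K$.

\subsection{Fixed-Depth Pruned-PMM}

\begin{theorem}[Known dimension]\label{thm:fixed}
Let $\eps n\ge2$. Pruned-PMM with candidate $k$ for the budget $\eps$ is $\eps$-DP, and
\[
\E W_1(\mu_X,\mu_Y)\le B_k(X)\le77K\,R_k(\eps n).
\]
\end{theorem}

The first inequality comes from telescoping $\Phi$, and the second from comparing $A_k$ with an integral. The proof is in Appendix~\ref{app:fixed}.

\subsection{Adaptive Pruned-PMM}

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$ and $\emain n\ge2$. Adaptive Pruned-PMM is $(\esel+\emain)$-DP, and
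\[
\E W_1(\mu_X,\mu_Y)\le77K\,R_k(\emain n)
+432\,\frac{d^2\ln d}{\esel}\,(\emain n)^{-(d+1)/(2d)}.
\]
\end{theorem}

The estimate of $A_s$ used for Theorem~\ref{thm:fixed} also controls $\Delta$; see Appendix~\ref{app:select}. For $k=1$ and fixed budgets, the penalty is the larger term as $n$ grows. It disappears if the candidates are merged into one schedule.

\begin{corollary}[Adaptation without selection]\label{cor:free}
Let $\eps n\ge2$. There are a depth and noise scales, depending only on $d,n,\eps$, for which Pruned-PMM is $\eps$-DP and, simultaneously for all $k$ and $K$,
\[
\E W_1(\mu_X,\mu_Y)\le154K\,R_k(\eps n).
\]
\end{corollary}

The schedule gives candidate $s$ the budget $2^{-s}\eps$ and uses the smallest of the proposed scales at each level. See Appendix~\ref{app:merge}.

\subsection{Runtime}

The runtime argument of \cite{ZAYA}, with unit-cost arithmetic and sampling, also covers Corollary~\ref{cor:free}. For total budget $\eps$, all depths are at most $L=d\log_2(\eps n)$, because $1+N\le N^2$ for $N\ge2$. Each level has at most $m$ nodes of positive mass and routes at most $n$ records, and $\E m\le n+\sigma_0\le2n$. Occupancies cost $O(nL)$, schedules and scores cost $O(dL)$, and writing the output costs $O(dm)$. The expected total is $O(d(n+d)\log(\eps n))$.

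\section{Lower Bound and Sharpness}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c_0,t_0>0$. Suppose that for every $0<t\le t_0$, the set $S\subseteq\Omega$ has a $t$-separated subset of size at least $c_0t^{-k}$. If $0<\eps\le1$ and $\eps n\ge1$, every $\eps$-DP mechanism $\mathcal M:S^n\to\bigsqcup_{m\ge1}\Omega^m$ satisfies
\[
\sup_{X\in S^n}\E W_1(\mu_X,\mu_{\mathcal M(X)})
\ge\frac1{17}\min\Bigl\{t_0,\Bigl(\frac{c_0}{4\eps n}\Bigr)^{1/k}\Bigr\}.
\]
\end{theorem}

This gives \cite[Theorem~3]{ZAYA} with $c=\min\{1,(c_0/4)^{1/k}\}/17$ and $n_0=1$. The proof, in Appendix~\ref{app:lower}, puts each block of about $1/\eps$ records at one of two sites. Privacy forces a constant share of the output to lie nearest to the unused sites.

\section{Conclusion}\label{sec:concl}

The guarantee for Adaptive Pruned-PMM reduces to one inequality at a split and one estimate of a geometric sum. The inequality can be summed to any depth, so a single run can also serve all dimensions.

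\paragraph{Limitations.}
We have not optimized the constants or compared the merged schedule with private selection experimentally. For $k=1$, a factor $\log^2(\eps n)$ still separates the upper and lower bounds. The packing constant is always at least $3^d$, as one sees by taking $\eta=1$. The upper bounds remain valid with any $K$ satisfying \eqref{eq:occ}, which can be much smaller, but we do not claim optimal dependence on $d$ or $K$.

\begin{thebibliography}{99}
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9(3--4):211--407, 2014.
\bibitem{HVZ} Y.~He, R.~Vershynin and Y.~Zhu. Algorithmically effective differentially private synthetic data. \emph{COLT}, 2023. Numbering as in arXiv:2302.05552.
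\bibitem{BSV} M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Private measures, random walks, and synthetic data. \emph{Probab. Theory Related Fields} 189:569--611, 2024.
\bibitem{ZAYA} R.~Zare Moayedi, A.~R.~Asadi, M.~H.~Yassaee and G.~Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25(4A):2620--2648, 2019.
\bibitem{Don} K.~Donhauser, J.~Abad, N.~Hulkund and F.~Yang. Certified private data release for sparse Lipschitz functions. \emph{AISTATS}, 2024.
\bibitem{FMST} V.~Feldman, A.~McMillan, S.~Sivakumar and K.~Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566, 2024.
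\bibitem{He} Y.~He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
\bibitem{Gha} B.~Ghazi, J.~He, K.~Kohlhoff, R.~Kumar, P.~Manurangsi, V.~Navalpakkam and N.~Valliappan. Differentially private heatmaps. \emph{AAAI}, 2023. arXiv:2211.13454.
\bibitem{ASZ} J.~Acharya, Z.~Sun and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. \emph{ALT}, 2021. arXiv:2004.06830.
\bibitem{DHZ} R.~Ding, Y.~He and Y.~Zhu. Minimax optimal differentially private synthetic data for smooth queries. \emph{COLT}, 2026. arXiv:2602.01607.
\end{thebibliography}

\appendix

\section{Pruned-PMM with Known Dimension}\label{app:fixed}

\subsection{Privacy}

Replacing a record leaves the root count unchanged. At each depth $j\ge1$ it changes at most two counts, each by one. The probability of any value of the vector $(n_\theta+\lambda_\theta)_{|\theta|\le r}$ therefore changes by a factor of at most $\exp(2\sum_{j=1}^r1/\sigma_j)$. The output is a post-processing of this vector, so Pruned-PMM is $\eps$-DP whenever
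\begin{equation}\label{eq:priv}
2\sum_{j=1}^r\frac1{\sigma_j}\le\eps.
\end{equation}

\subsection{Accuracy}

\begin{lemma}\label{lem:dual}
For any dataset, any noise scales and any $0\le\ell\le r$, Pruned-PMM of depth $r$ satisfies
\[
\E W_1(\mu_X,\mu_Y)\le\frac{\sigma_0}n+\frac4n\sum_{j=0}^{\ell-1}\sigma_{j+1}\,O_j\,\eta_j+2\eta_\ell .
\]
\end{lemma}

\begin{proof}
Fix the randomness and a $1$-Lipschitz $f$. Subtract a constant so that $\sum_{y\in Y}f(y)=0$. Then $|f|\le1$, since $\Omega$ has diameter $1$. Put
\[
u_\theta=n_\theta-m_\theta,\qquad \Phi_\theta=\sup_{z\in\Omega_\theta}u_\theta f(z).
\]
Thus $u_\theta=u_{\theta0}+u_{\theta1}$ and $\Phi_\varnothing\le|n-m|\le|\lambda_\varnothing|$.

Consider a cell of depth $\ell$, and let $c=\inf_{\Omega_\theta}f$. Its contribution to $\sum_Xf-\sum_Yf$ is at most $n_\theta(c+2\eta_\ell)-m_\theta c\le\Phi_\theta+2\eta_\ell n_\theta$. By the centering of $f$,
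\begin{equation}\label{eq:leaves}
n\Bigl(\int f\,d\mu_X-\int f\,d\mu_Y\Bigr)
=\sum_{x\in X}f(x)-\sum_{y\in Y}f(y)
\le\sum_{|\theta|=\ell}\Phi_\theta+2\eta_\ell n.
\end{equation}
We claim that every node $\theta$ of depth $j<r$ satisfies
\begin{equation}\label{eq:split}
\Phi_{\theta0}+\Phi_{\theta1}\le\Phi_\theta+2\eta_j\bigl(|\lambda_{\theta0}|+|\lambda_{\theta1}|\bigr)\mathbf 1\{n_\theta>0\}.
\end{equation}
If $u_{\theta0},u_{\theta1}\ge0$, the left side is at most $u_\theta\sup_{\Omega_\theta}f=\Phi_\theta$. If both are nonpositive, it is at most $u_\theta\inf_{\Omega_\theta}f=\Phi_\theta$.

Otherwise one is positive, which forces $n_\theta>0$, and the other is negative. By \eqref{eq:cons}, the numbers $v_b=n'_{\theta b}-m_{\theta b}$, $b\in\{0,1\}$, are both nonnegative or both nonpositive. So $u_{\theta b}v_b\le0$ for some $b$, and for this $b$,
\[
|u_{\theta b}|\le|u_{\theta b}-v_b|=|n_{\theta b}-n'_{\theta b}|\le|\lambda_{\theta b}|.
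\]
For any $z_0\in\Omega_{\theta0}$ and $z_1\in\Omega_{\theta1}$ we then have
\[
u_{\theta0}f(z_0)+u_{\theta1}f(z_1)
=u_\theta f(z_{1-b})+u_{\theta b}\bigl(f(z_b)-f(z_{1-b})\bigr)
\le\Phi_\theta+2\eta_j|\lambda_{\theta b}|,
\]
which proves \eqref{eq:split}.

Sum \eqref{eq:split} over all nodes of depth less than $\ell$ and insert the result in \eqref{eq:leaves}. The potentials telescope to $\Phi_\varnothing\le|\lambda_\varnothing|$, leaving a bound that does not involve $f$. Hence
\[
nW_1(\mu_X,\mu_Y)\le|\lambda_\varnothing|
+\sum_{j=0}^{\ell-1}2\eta_j\sum_{|\theta|=j,\ n_\theta>0}\bigl(|\lambda_{\theta0}|+|\lambda_{\theta1}|\bigr)+2\eta_\ell n.
\]
Take expectations, using $\E|\lambda_\theta|\le\sigma_{|\theta|}$.
\end{proof}

\subsection{Evaluating the candidates}

\begin{lemma}\label{lem:cand}
For $N\ge2$ and $s\in[d]$, write $R_s=R_s(N)$. Then $\eta_{r_s}\le2R_s$ and $A_s\le6\sqrt{NR_s}$.
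\end{lemma}

\begin{proof}
Put $a=(s-1)/d$, so that $w_{s,j}\le2^{aj/2}$. For $s=1$ we have $\eta_{r_1}\le2/N\le2R_1$ and $A_1\le2r_1\le2\sqrt{NR_1}$.

For $s\ge2$, put $M=Na^2$ and $h=\frac ds\log_2(1+M)$. Then $R_s=M^{-1/s}$ and $r_s=\max\{1,\lfloor h\rfloor\}$. Since $r_s\ge h-1$, we get $\eta_{r_s}\le2(1+M)^{-1/s}\le2R_s$. If $r_s=1$, then $A_s=2\le2\sqrt{NR_s}$. Otherwise $r_s\le h$, and with $\gamma=\frac12-\frac1{2s}$,
\[
A_s\le2\int_0^h2^{at/2}\,dt
=\frac4{a\ln2}\bigl((1+M)^\gamma-1\bigr)
\le\frac6aM^\gamma=6\sqrt{NR_s}.
\]
Here $(1+M)^\gamma\le1+M^\gamma$ because $0<\gamma<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Every candidate $s$ satisfies \eqref{eq:priv}, and has expected error at most $B_s(X)$ by Lemma~\ref{lem:dual} with $\ell=r_s$. By \eqref{eq:occ}, $O_j\eta_j\le Kw_{k,j}^2$. Substituting this in the score and applying Lemma~\ref{lem:cand} gives
\[
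B_k(X)\le\frac1N+\frac{2KA_k^2}N+2\eta_{r_k}\le(1+72K+4)R_k\le77KR_k.\qedhere
\]
\end{proof}

\section{Adapting to an Unknown Dimension}

\subsection{Private selection}\label{app:select}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Two adjacent datasets share $n-1$ records. If these occupy $q$ cells of depth $j$, both datasets have $O_j\in\{q,q+1\}$. Also $O_0=1$ always. So each score changes by at most $\Delta$. Each selection weight, and the sum of the weights, then changes by a factor of at most $e^{\esel/2}$. Selection is therefore $\esel$-DP. For each selected candidate, synthesis is $\emain$-DP by \eqref{eq:priv}.

\emph{Accuracy.} Put $N=\emain n$ and $R_s=R_s(N)$. By the definition of $p_s$,
\[
B_s(X)-B_k(X)=\frac{2\Delta}{\esel}\ln\frac{p_k}{p_s}\le\frac{2\Delta}{\esel}\ln\frac1{p_s},
\]
and $\sum_sp_s\ln(1/p_s)\le\ln d$ by Jensen's inequality. Lemma~\ref{lem:dual} and Theorem~\ref{thm:fixed} now give
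\[
\E W_1(\mu_X,\mu_Y)\le\sum_sp_sB_s(X)\le77KR_k+\frac{2\Delta\ln d}{\esel}.
\]
It remains to bound $\Delta$. We have $R_s\le9d^2N^{-1/d}$ for every $s$. This is immediate for $s\ge2$, and for $s=1$ it follows from $\log_2N\le3N^{1/4}$ and $d\ge2$. Also $w_{s,j}\ge\sqrt{\eta_j}$ and $\sum_{j\ge1}\sqrt{\eta_j}\le2d/\ln2\le3d$. By Lemma~\ref{lem:cand},
\[
\Delta\le\max_s\frac{4A_s}N\sum_{j\ge1}\sqrt{\eta_j}
\le72d\max_s\sqrt{R_s/N}
\le216\,d^2N^{-(d+1)/(2d)}.\qedhere
\]
\end{proof}

\subsection{One schedule for all dimensions}\label{app:merge}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $I=\{s\in[d]:2^{-s}\eps n\ge2\}$. For $s\in I$, let $(r_s,\sigma^{(s)})$ be candidate $s$ for the budget $2^{-s}\eps$. Take $r=\max_{s\in I}r_s$, or $r=0$ if $I$ is empty, and set
\[
\sigma_0=1/\eps,\qquad
\sigma_j=\min\{\sigma_j^{(s)}:s\in I,\ r_s\ge j\}\quad(1\le j\le r).
\]
Privacy follows from \eqref{eq:priv}, since
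\[
2\sum_{j=1}^r\frac1{\sigma_j}\le\sum_{s\in I}2\sum_{j=1}^{r_s}\frac1{\sigma^{(s)}_j}=\sum_{s\in I}2^{-s}\eps\le\eps.
\]
If $k\in I$, apply Lemma~\ref{lem:dual} with $\ell=r_k$. Down to that depth, every scale is at most the corresponding scale of candidate $k$. The expected error is thus at most the score of that candidate, which by Theorem~\ref{thm:fixed} is at most
\[
77K\,R_k(2^{-k}\eps n)\le154K\,R_k(\eps n).
\]
If $k\notin I$, then $\eps n<2^{k+1}\le4^k$. So $R_k(\eps n)\ge1/4$, and the bound follows from $W_1\le1$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M=\lceil\eps n\rceil\le\min\{n,2\eps n\}$ and $t=\min\{t_0,(c_0/(4\eps n))^{1/k}\}$. Since $c_0t^{-k}\ge2M$, there are $2M$ points $z_{i,b}\in S$, indexed by $i\in[M]$ and $b\in\{0,1\}$, that are $t$-separated. Partition $[n]$ into $M$ nonempty blocks of size at most $\lceil n/M\rceil\le2/\eps$. For $\omega\in\{0,1\}^M$, let $X^\omega$ have all records of block $i$ equal to $z_{i,\omega_i}$.

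Draw $y$ uniformly from the output $\mathcal M(X^\omega)$. Let $Z$ be the nearest of the $2M$ points to $y$, with ties broken by a fixed order. This is post-processing. So if $\omega'$ is $\omega$ with bit $i$ flipped,
\[
\Pr\nolimits_{\omega}(Z=z_{i,\omega_i})\le e^2\Pr\nolimits_{\omega'}(Z=z_{i,1-\omega'_i}),
\]
because the two events coincide and the inputs differ in at most $2/\eps$ records. Now take $\omega$ uniformly at random, so that $\omega'$ is uniform too, and let $p=\Pr(Z\notin S_{X^\omega})$. Averaging over $\omega$ and summing over $i$ gives $1-p\le e^2p$.

If $Z\notin S_{X^\omega}$, every $x\in S_{X^\omega}$ satisfies
\[
t\le\|x-Z\|_\infty\le\|x-y\|_\infty+\|y-Z\|_\infty\le2\|x-y\|_\infty.
\]
The function $\operatorname{dist}(\cdot,S_{X^\omega})$ is $1$-Lipschitz and vanishes on the data. Therefore
\[
\E W_1(\mu_{X^\omega},\mu_{\mathcal M(X^\omega)})
\ge\E\operatorname{dist}(y,S_{X^\omega})
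\ge\frac{pt}2\ge\frac t{2(1+e^2)}\ge\frac t{17}.
\]
Some fixed $\omega$ has expected error at least this average.
\end{proof}

\end{document}
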